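\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}
\title[Keeping a controlled diffusion in an open region]{On the initial states from which a controlled diffusion can be kept in an open region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask at which initial states the maximal mean exit time of a controlled diffusion from $[0,T)\times G$ is attained and, in particular, from which states the process can be kept in the open set $G$ on $[0,T]$ with probability one. Both sets can be non-Borel when $G$ is a half-space, the control enters only the drift, affinely, and ranges over a cube. This happens in the strong and in the weak formulation. One example is a degenerate planar diffusion with smooth time-dependent coefficients; on the line the second set is Borel. Another is a bilinear equation of large dimension with constant nilpotent matrices, which produces all analytic subsets of $[0,1]^k$ along polynomial families of initial states. For the same equation the minimal mean exit time in the strong formulation is not a Borel function, and it differs from the weak one.
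\end{abstract}

\maketitle

\section{Main results}
A controller who earns a nonnegative running reward until a diffusion leaves an open set maximizes a lower semicontinuous functional. Rokhlin \cite{Rok12} deduced from this, by the covering method of \cite{BouTou11}, that the value function is lower semicontinuous and satisfies the dynamic programming principle, however degenerate the diffusion is.

Lower semicontinuity provides nearly optimal controls which are Borel functions of the initial state, but it does not provide a maximizer. In this note we ask \emph{at which initial states an optimal control exists}. We also ask what remains of the regularity of the value function when the sign of the reward is reversed. The rewards $f=1$ and $f=-1$ will suffice. In both cases the answer can be non-Borel, even under the convexity assumptions of the classical existence theory.

Let $W$ be the canonical $d$-dimensional Brownian motion on $[0,T]$ and let $(\mathscr F_s)$ be its augmented filtration. Fix a compact set $U\subset\mathbb R^m$ and denote by $\mathscr A$ the set of progressively measurable $U$-valued processes. For $\alpha\in\mathscr A$ let $X=X^{x,\alpha}$ solve
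\begin{equation}\label{eq:sde}
dX_s=b(s,X_s,\alpha_s)\,ds+\sigma(s,X_s,\alpha_s)\,dW_s,\qquad X_0=x\in\mathbb R^d.
\end{equation}
Throughout, $b$ and $\sigma$ are continuous, and Lipschitz in $x$ uniformly in the other variables. A \emph{weak control} is a progressively measurable $U$-valued process on an arbitrary filtered probability space with a Brownian motion $W$ of that filtration. We keep the same notation for weak controls.

For an open set $G\subset\mathbb R^d$ put
\begin{gather*}
\tau^{x,\alpha}=\inf\{s\ge0:X^{x,\alpha}_s\notin G\}\wedge T,\qquad
p(x,\alpha)=\mathsf P(X^{x,\alpha}_s\in G,\ 0\le s\le T),\\
v(x)=\sup_{\alpha\in\mathscr A}\mathsf E\tau^{x,\alpha},\qquad
w(x)=\inf_{\alpha\in\mathscr A}\mathsf E\tau^{x,\alpha},\\
\mathscr V=\{x: p(x,\alpha)=1\text{ for some }\alpha\in\mathscr A\}.
\end{gather*}
Thus $v$ is the value function of \cite{Rok12} at time zero for $f=1$, and $-w$ corresponds to $f=-1$. The infimum of $\mathsf E\tau^{x,\alpha}$ over weak controls is denoted by $\widetilde w(x)$.

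Recall that an \emph{analytic} set is a continuous image of a Borel subset of a Polish space, and that $[0,1]$ has analytic subsets which are not Borel \cite{Kec95}. A function $g$ is \emph{lower semianalytic} if the sets $\{g<c\}$ are analytic.

We say that a continuous map $\iota:[0,1]^k\to G$ \emph{represents} a set $S\subset[0,1]^k$ if
\begin{itemize}
\item[(a)] $v(\iota(z))=T$ for all $z\in[0,1]^k$;
\item[(b)] $\iota(z)\in\mathscr V$ for $z\in S$;
\item[(c)] $\mathsf P(\tau^{\iota(z),\alpha}<T)>0$ for $z\notin S$ and every weak control $\alpha$.
\end{itemize}
In this case $S$ is the preimage under $\iota$ both of $\mathscr V$ and of the set of states at which the supremum defining $v$ is attained. Allowing weak controls changes neither preimage. So, if $S$ is not Borel, then neither of these two sets is Borel, in either formulation.

\begin{theorem}\label{th:1}
{\rm(i)} The set $\mathscr V$ is analytic and the function $w$ is lower semianalytic. If $\sigma=0$, then $\mathscr V$ is open. The set $\mathscr V$ is Borel if $d=1$, and also if $G$, $U$ are convex and $b$, $\sigma$ are jointly affine in $(x,u)$.

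{\rm(ii)} Let $d=2$, $G=\{x:x_1<2\}$, $U=[-1,1]$, $T=3$. For any analytic set $S\subset[0,1]$ there are coefficients
$$b=b_0(s,x)+u\,b_1(s),\qquad\sigma=\sigma(s,x),$$
smooth and bounded together with all their derivatives, for which the inclusion $[0,1]^2\subset G$ represents $S\times[0,1]$.
\end{theorem}

Here the set $S$ is built into the coefficients. The second theorem shows that no such freedom is needed: it is enough to pass from affine dynamics to one fixed bilinear equation
\begin{equation}\label{eq:bil}
dX_s=\Bigl(A_0+\sum_{i=1}^m\alpha^i_sA_i\Bigr)X_s\,ds+BX_s\,dW^1_s,\qquad U=[-1,1]^m.
\end{equation}

\begin{theorem}\label{th:2}
For each $k\ge1$ there are numbers $d$, $m$, strictly lower triangular $d\times d$ matrices $A_0,\dots,A_m,B$ with entries $0$ and $1$, and a linear functional $\ell$ on $\mathbb R^d$ such that the following holds for \eqref{eq:bil} with $G=\{\ell>0\}$ and $T=2$.
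\begin{itemize}
\item[(i)] Every analytic set $S\subset[0,1]^k$ is represented by a polynomial map.
\item[(ii)] Let $g_0\le g$ be functions from $[0,1]^k$ to $[0,1]$, where $g_0$ is lower semicontinuous and $g$ is lower semianalytic. Then there is a polynomial map $\iota:[0,1]^k\to G$ such that
$$w(\iota(z))=1+g(z),\qquad \widetilde w(\iota(z))=1+g_0(z),\qquad z\in[0,1]^k.$$
\end{itemize}
\end{theorem}

Apart from the normalization, the conditions on $g_0$ and $g$ are necessary. Indeed, $\widetilde w\le w$, the function $w$ is lower semianalytic, and $\widetilde w$ is lower semicontinuous by the usual compactness of weak controls under convexity (see \cite{HauLep90}; this fact is not used below). The dimension $d$ in Theorem \ref{th:2} is large, and the theorem describes $\mathscr V$ and $w$ only on the images of the maps $\iota$, which are Lebesgue null sets.

Take a non-Borel analytic set $S$. By (i), no Borel map $x\mapsto\alpha^x\in\mathscr A$ on $\mathbb R^d$ keeps the process \eqref{eq:bil} in $G$ for all $x\in\mathscr V$, since otherwise $\mathscr V=\{x:p(x,\alpha^x)=1\}$ would be Borel. By (ii) with $g=1-I_S$ and $g_0=0$, the function $w$ is not Borel. Moreover, for $\varepsilon<1$ it has no Borel family of $\varepsilon$-optimal controls, since for such a family $\mathsf E\tau<2$ at $\iota(z)$ exactly when $z\in S$. Thus the sign condition of \cite{Rok12} cannot be dropped even if only Borel measurability is required.

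Conditions for the viability of a whole open set were given in \cite{BucFraQui19}, and dynamic programming under an open state constraint was studied in \cite{BouNut12}. Discontinuous exit time value functions appear in \cite{BaySonYan11}. Semianalyticity of value functions is standard, as is the equality of strong and weak values under continuity assumptions on the reward: see \cite{ElKTan13}. The non-Borel examples known to us start from data which are merely Borel, as in \cite{BlaFreOrk74} and in \cite{NutHan13} (Section 5). For deterministic systems with real analytic data, optimal cost functions which are not subanalytic were found in \cite{LojSus85}. An equation without a strong solution arises in the exit time problem of \cite{CoxRob23}, but there the two values coincide.

In our examples the non-Borel character of $\mathscr V$ and $w$ is caused by the noise. If $B=0$, then $\mathscr V$ is open, and $w$ is lower semicontinuous by Filippov's compactness theorem.

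Section 2 contains four lemmas, and the theorems are proved in Sections 3 and 4. Lemma \ref{lem:1} is classical. Lemma \ref{lem:2} is the familiar realization of iterated integrals by a bilinear equation; exit times of such processes from half-spaces are used in \cite{BayHag23}. In Lemma \ref{lem:3} a sequence is stored in a frequency, an idea found in the work on universal formulae \cite{Bos86}. Lemma \ref{lem:4} is a version of Tsirelson's example \cite{Tsi75} in its circular form \cite{EmeSch99}.

\section{Auxiliary results}
\begin{lemma}\label{lem:1}
Let $P\subset[0,1]$ be a nonempty perfect compact set and let $D$ be a countable dense subset of $P$. For any analytic $S\subset[0,1]^k$ there is a compact set $K\subset\overline S\times P$ such that
\begin{equation}\label{eq:proj}
S=\{z:(z,a)\in K\text{ for some }a\in P\setminus D\}.
\end{equation}
\end{lemma}
\emph{Proof.} We may assume that $S\ne\emptyset$. The space $P\setminus D$ is Polish and zero-dimensional, and its compact subsets have empty interior. Hence it is homeomorphic to $\mathbb N^{\mathbb N}$ (\cite{Kec95}, Theorem 7.7), and there is a continuous surjection $\chi:P\setminus D\to S$. Let $K$ be the closure of $\{(\chi(a),a):a\in P\setminus D\}$. If $(z,a)\in K$ and $a\notin D$, then $z=\chi(a)$ by continuity. $\square$

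Note that \eqref{eq:proj} remains true if points with $a\in D$ are added to $K$.

By an \emph{expression} we mean a formula built from real constants, a finite list $\pi$ of real parameters and the process $W^1$ by finitely many additions, multiplications and operations
$$Y\mapsto\int_0^\cdot Y_s\,ds,\qquad Y\mapsto\int_0^\cdot Y_s\alpha^i_s\,ds,\quad 1\le i\le m.$$
For given $\pi$ and a given weak control it defines a continuous adapted process.

\begin{lemma}\label{lem:2}
For any finite family of expressions there are an equation \eqref{eq:bil}, whose matrices are strictly lower triangular with entries $0$ and $1$, and a linear functional $\ell$ with the following property. For each $R$ in the family there is a polynomial map $\lambda$ such that, for all $\pi$ and all weak controls, a.s.
$$R_s=\ell\bigl(X_s^{\lambda(\pi),\alpha}\bigr),\qquad s\in[0,T].$$
\end{lemma}
\emph{Proof.} For words $\mathbf j$ in the alphabet $\{0,1,\dots,m,*\}$ define $L^{\emptyset}=1$ and
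$$L^{\mathbf j0}=\int_0^\cdot L^{\mathbf j}\,ds,\qquad
L^{\mathbf ji}=\int_0^\cdot L^{\mathbf j}\alpha^i\,ds,\qquad
L^{\mathbf j*}=\int_0^\cdot L^{\mathbf j}\,dW^1.$$
By It\^o's product formula and induction on the total length, the product of two such processes is a finite linear combination of such processes, with coefficients depending only on the two words. So there is $r$ such that each expression of the family has the form $\sum_{|\mathbf j|\le r}c_{\mathbf j}(\pi)L^{\mathbf j}$ with polynomials $c_{\mathbf j}$.

Order the words by length. The column vector $L=(L^{\mathbf j})_{|\mathbf j|\le r}$ solves an equation of the required type, and so does each column of the square matrix $X_s=L_sc(\pi)^{\top}$. Stack these columns and put $\ell(X)=\operatorname{tr}X$, $\lambda(\pi)=L_0c(\pi)^\top$. $\square$

\begin{lemma}\label{lem:3}
Put $n=12(k+5)$. For any compact $K\subset[0,1]^k$ there are an $n\times n$ matrix $Q$, a vector $q\in\mathbb R^n$ and a polynomial map $\phi:\mathbb R^k\to\mathbb R^n$ of degree at most two such that $|e^{\theta Q}|\le C(1+\theta)^5$ for $\theta\ge0$ and
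$$K=\{z\in[0,1]^k:\langle e^{\theta Q}q,\phi(z)\rangle\le0\text{ for all }\theta\ge0\}.$$
\end{lemma}
\emph{Proof.} Put $\psi(z)=(1,z_1,\dots,z_k,|z|^2)$ and $M=2k+1$, so that $\sum_i|\psi_i|\le M$ on the cube. Let $c_1,c_2,\dots$ list all $c\in\mathbb Q^{k+2}$ such that $\langle c,\psi\rangle<0$ on $K$, each of them infinitely often. If $z\notin K$, then $\langle c,\psi(z)\rangle>0$ for one of these $c$: perturb the coefficients of $\delta^2-|\cdot-z|^2$ with a small $\delta>0$.

Denote by $\|\cdot\|$ the distance to $\mathbb Z$. We have $\|\nu\sqrt2\|\ge1/(4\nu)$ for all integers $\nu\ge1$, and $\|\nu\sqrt2\|\le1/\nu$ for infinitely many of them. Hence we can choose integers $N_0=0$, $N_1\ge32$, $N_{j+1}\ge N_j^3$ such that for $j\ge1$
$$\|(N_j-N_{j-1})\sqrt2\|\le\frac2{N_j},\qquad N_j\ge|c_j|,\qquad
\langle c_j,\psi\rangle+\frac{15M}{N_j}\le0\ \text{ on }K.$$
The sequence $N_j\sqrt2$ converges modulo $1$ to some $\beta$, and
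$$\|N_j\sqrt2-\beta\|\le4/N_{j+1},\qquad j\ge0.$$

Let $\nu$ be an integer with $N_j<\nu<N_{j+1}$. If $32\nu\le N_{j+1}$, comparison with $N_j$ gives
$\|\nu\sqrt2-\beta\|\ge1/(4\nu)-4/N_{j+1}\ge1/(8\nu)$. Otherwise, comparison with $N_{j+1}$ gives the lower bound $1/(4N_{j+1})-4/N_{j+2}\ge1/(8N_{j+1})$. In both cases
\begin{equation}\label{eq:dio}
\|\nu\sqrt2-\beta\|\ge1/(256\nu).
\end{equation}

Put $\Delta_j=[N_j-N_j^{-2},N_j+N_j^{-2}]$, $j\ge1$, and
$$\Pi(\theta)=\sin^2\pi\theta+\sin^2\pi(\sqrt2\theta-\beta)\ge4\|\theta\|^2+4\|\sqrt2\theta-\beta\|^2.$$
Let $\theta\ge1$ lie outside $\bigcup_j\Delta_j$, and let $\nu\le2\theta$ be its nearest integer. If $\nu$ is one of the $N_j$, then $\sqrt{\Pi(\theta)}\ge2\nu^{-2}$. If it is not, then \eqref{eq:dio} applies, and
$\|\nu\sqrt2-\beta\|\le\|\sqrt2\theta-\beta\|+\sqrt2\|\theta\|\le\sqrt{\Pi(\theta)}$. Thus
\begin{equation}\label{eq:Pi}
\Pi(\theta)\ge2^{-18}\theta^{-4},\qquad\theta\in[1,\infty)\setminus\bigcup_j\Delta_j.
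\end{equation}
On the other hand, $N_j^5\Pi(N_j)\le16\pi^2N_j^5/N_{j+1}^2\to0$.

Next we choose frequencies. For $1\le i\le k+2$ put $p_{0,i}=0$ and take successively
$$p_{j,i}\in[p_{j-1,i},\,p_{j-1,i}+2\pi/N_j]\quad\text{with}\quad N_j\sin(p_{j,i}N_j)=c_{j,i}.$$
The limit $p_i=\lim_jp_{j,i}$ lies in $[0,1]$, and $|p_i-p_{j,i}|\le4\pi/N_{j+1}$. Therefore
\begin{equation}\label{eq:freq}
|\theta\sin p_i\theta-c_{j,i}|\le\frac2{N_j}+\frac{4\pi N_j^2}{N_{j+1}}\le\frac{15}{N_j},\qquad\theta\in\Delta_j.
\end{equation}

Consider the function
$$F(\theta,z)=\theta\sum_i\psi_i(z)\sin p_i\theta-2^{18}M\theta^5\Pi(\theta),\qquad\theta\ge1.$$
If $z\in K$, then $F(\cdot,z)\le0$ on each $\Delta_j$ by \eqref{eq:freq}, and elsewhere by \eqref{eq:Pi}. For any $z$ in the cube, $F(N_j,z)-\langle c_j,\psi(z)\rangle\to0$. So for $z\notin K$ we have $F(N_j,z)>0$ for some $j$.

Finally, let $\gamma(\theta)\in\mathbb R^n$ list the functions $\theta^r\cos p\theta$, $\theta^r\sin p\theta$, where $0\le r\le5$ and $p$ runs through $0,2\pi,2\sqrt2\pi,p_1,\dots,p_{k+2}$. Then $F(\theta,z)=\langle\gamma(\theta),\phi(z)\rangle$ with $\phi$ of degree at most two. Also $\gamma'=Q\gamma$, where $Q=Q_1+Q_2$, the two matrices commute, $Q_1$ is skew-symmetric and $Q_2^6=0$. This gives the bound for $e^{\theta Q}$, and it remains to put $q=\gamma(1)$. $\square$

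The next lemma is the only place where it matters that the filtration is generated by $W$.

\begin{lemma}\label{lem:4}
Let $\rho$ be a continuous nonrandom function on $(s_0,s_1]\subset[0,T]$ with $0<\rho(s)\le C(s-s_0)^2$. Let $\zeta$ be a continuous $(\mathscr F_s)$-adapted complex process on $(s_0,s_1]$. Then the event
$$\Gamma=\Bigl\{|\zeta_s|=1,\ \ \zeta_{s_1}=\zeta_s\exp\Bigl(i\int_s^{s_1}\frac{W^1_t}{\rho(t)}\,dt\Bigr)\text{ for all }s\in(s_0,s_1]\Bigr\}$$
has probability zero.
\end{lemma}
\emph{Proof.} Put $H(s)=\int_s^{s_1}dt/\rho(t)$. The bound on $\rho$ shows that $H$ is not square integrable near $s_0$. Integration by parts gives
$$\Theta_s:=\int_s^{s_1}\frac{W^1_t}{\rho(t)}\,dt=W^1_sH(s)+\int_s^{s_1}H(t)\,dW^1_t.$$
Put $\xi_s=\zeta_sI_{\{|\zeta_s|=1\}}e^{i\Theta_s}$ and $\mathscr G_r=\mathscr F_{s_0}\vee\sigma(W_t-W_r,\ t\ge r)$.

Let $s_0<s<r<s_1$ and let $V$ be bounded and $\mathscr G_r$-measurable. Then $\xi_sV$ is the product of $\exp(i\int_s^rH\,dW^1)$ and an $\mathscr F_s\vee\mathscr G_r$-measurable variable. These two factors are independent, so
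$$|\mathsf E\xi_sV|\le\|V\|_\infty\exp\Bigl(-\frac12\int_s^rH^2(t)\,dt\Bigr)\to0,\qquad s\downarrow s_0.$$
As $r\downarrow s_0$, the $\sigma$-algebras $\mathscr G_r$ increase and generate $\mathscr F_T$. Since $|\xi_s|\le1$, it follows that $\mathsf E\xi_sV\to0$ for all $V\in L^1(\mathscr F_T)$. But for $V=\overline{\zeta}_{s_1}I_\Gamma$ this expectation equals $\mathsf P(\Gamma)$ for every $s$. $\square$

\section{Proof of Theorem \ref{th:1}}
\emph{Step 1.} We prove (i). Regard $\mathscr A$ as a closed subset of the separable Hilbert space $L^2([0,T]\times\Omega;\mathbb R^m)$. By the standard Gronwall estimate and dominated convergence, $X^{x,\alpha}$ depends continuously on $(x,\alpha)$, uniformly in time, in probability. The paths contained in $G$ form an open set in the uniform topology, and the exit time is lower semicontinuous in this topology (\cite{Rok12}, Lemma 2). Hence $p$ and $\mathsf E\tau$ are lower semicontinuous on $\mathbb R^d\times\mathscr A$. The sets $\mathscr V$ and $\{w<c\}$ are projections of the Borel sets $\{p=1\}$ and $\{\mathsf E\tau<c\}$, so they are analytic.

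Let $\sigma=0$ and $p(x,\alpha)=1$. A suitable sample path of $\alpha$ is a nonrandom control whose trajectory is a compact subset of $G$. The same control serves for all initial states near $x$, so $\mathscr V$ is open.

Let $d=1$, let $x<y<z$ lie in one component of $G$, and let $p(x,\alpha)=p(z,\beta)=1$. Starting from $y$, use $\alpha$ until $X^{y,\alpha}$ meets $X^{z,\beta}$, and use $\beta$ afterwards. By pathwise uniqueness the resulting process lies between $X^{x,\alpha}$ and $X^{z,\beta}$ before the meeting, and equals $X^{z,\beta}$ after it. Thus $y\in\mathscr V$. So $\mathscr V$ meets each of the countably many components of $G$ in an interval.

Now let $b,\sigma$ be affine in $(x,u)$ and let $G,U$ be convex. The set $\mathscr C$ of pairs $(x,\alpha)$ for which $X^{x,\alpha}$ stays in $\overline G$ a.s. is closed and convex. Its relatively open subset $\mathscr C\cap\{p>1-1/n\}$ is a countable union of intersections of $\mathscr C$ with closed balls. These intersections are weakly compact, so the projection $\mathscr V_n$ of this subset to $\mathbb R^d$ is $\sigma$-compact.

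Clearly $\mathscr V\subset\bigcap_n\mathscr V_n$. Conversely, let $x\in\bigcap_n\mathscr V_n$, with corresponding controls $\alpha_n$, and put $\alpha=\sum_{n\ge1}2^{-n}\alpha_n$. Then $X^{x,\alpha}=\sum_n2^{-n}X^{x,\alpha_n}$. Almost surely all paths in this sum lie in $\overline G$ and at least one lies in $G$. By convexity $p(x,\alpha)=1$. Hence $\mathscr V=\bigcap_n\mathscr V_n$ is Borel.

\emph{Step 2.} We turn to (ii). Let $P$ be the Cantor set, let $(l_n,r_n)$, $n\ge1$, be its bounded gaps and let $c_n$ be their midpoints. Put
$$D=\{l_n:n\ge1\},\qquad J_n=[2-2\cdot4^{-n},\,2-4^{-n}],\quad n\ge0.$$
In this step points of the plane are written as $(x,y)$. We construct a smooth embedding $\Phi:G\to\mathbb R^2$, equal to the identity on $\{x\le1\}$, with the following property.
\begin{itemize}
\item[($*$)] If $a\in P$ and $\Phi(x,a)\notin G$, then $a=l_n$ and $x\in J_n$ for some $n\ge1$. For each $n\ge1$ there is $x\in J_n$ with $\Phi(x,l_n)\notin G$.
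\end{itemize}

For $n\ge1$ take a compact interval $O_n\subset(-\infty,c_n)$ which has $l_n$ in its interior and does not meet $[l_j,r_j]$ for $j<n$. Take nonnegative smooth functions $\chi_n,\beta_n,\gamma_n,\psi_n$ such that
\begin{itemize}
\item $\chi_n$ is supported in $O_n$ and $\chi_n(l_n)=1$;
\item $\beta_n\not\equiv0$ is supported in $J_n$ and $\sup\beta_n\cdot\sup|\chi_n'|<1$;
\item $\gamma_n$ vanishes outside $(l_n,r_n)$ and is strictly increasing on $[l_n,c_n]$;
\item $\psi_n$ is nondecreasing, vanishes on $(-\infty,\max J_{n-1}]$ and equals $1$ on $J_n$.
\end{itemize}
The map $y\mapsto y+\beta_n(x)\chi_n(y)$ is an increasing diffeomorphism of $\mathbb R$ which preserves $O_n$. In particular, $l_n+\beta_n(x)<c_n$. By continuity there is $\lambda_n>0$ such that
\begin{equation}\label{eq:touch}
\max_{x\in J_n}\bigl[x+\lambda_n\gamma_n(l_n+\beta_n(x))\bigr]=2.
\end{equation}
Put $\Phi=\Phi_2\circ\Phi_1$, where
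\begin{align*}
\Phi_1(x,y)&=\Bigl(x,\ y+\sum_n\beta_n(x)\chi_n(y)\Bigr),\\
\Phi_2(x,y)&=\Bigl(x+\sum_n\lambda_n\gamma_n(y)\psi_n(x),\ y\Bigr).
\end{align*}
The sums are locally finite on $G$. Each map preserves one coordinate and has a positive derivative in the other. So $\Phi_1$ is a diffeomorphism of $G$ and $\Phi$ is an embedding.

Let $a\in P$. All $\gamma_j$ vanish on $P$, so $\Phi(x,a)=(x,a)$ unless $x\in J_n$ and $a\in O_n$ for some $n\ge1$. In the latter case $a\le l_n$, and the point $y=a+\beta_n(x)\chi_n(a)\in O_n$ satisfies $y\le l_n+\beta_n(x)$, with equality only for $a=l_n$. Since $\gamma_j(y)=0$ for $j<n$ and $\psi_j(x)=0$ for $j>n$, the first coordinate of $\Phi(x,a)$ is $x+\lambda_n\gamma_n(y)$. It can reach $2$ only if $\gamma_n(y)>0$. Now ($*$) follows from \eqref{eq:touch} and the strict monotonicity of $\gamma_n$.

\emph{Step 3.} Let $(\eta_j)$ be a locally finite smooth partition of unity on the open set $\Phi(G)$, with compact supports. Define the vector field
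$$\Psi=\sum_j\varepsilon_j\eta_j\,\Phi_*\partial_1\ \text{ on }\Phi(G),\qquad\Psi=0\ \text{ elsewhere}.$$
Here $\varepsilon_j>0$ is so small that the $j$-th term has $C^j$ norm at most $2^{-j}$, and $\varepsilon_j\le2-x_1$ on $\Phi^{-1}(\operatorname{supp}\eta_j)$. Then $\Psi$ is smooth and bounded with all its derivatives.

For $z\le1$ the orbit $t\mapsto e^{t\Psi}(z,a)$, $t\in\mathbb R$, runs through the whole curve $\Phi((-\infty,2)\times\{a\})$. By ($*$), it stays in $G$ if $a\in P\setminus D$. If $a=l_n$, it stays in $G$ for $t\le0$ and first leaves $G$ at a finite time $t_n>0$. In the coordinates given by $\Phi$ the speed is at most $2-x_1$, so $t_n\ge\log(4^n/2)$.

Take $K$ from Lemma \ref{lem:1} and add to it $[0,1]\times D_0$, where $D_0\subset D$ consists of a sequence of distinct points together with its limit. Then $K$ is still compact and \eqref{eq:proj} holds. Let $h\ge0$ be a smooth function, bounded with all its derivatives, whose zero set is $K$. Let $\kappa$ be a smooth function, positive on $(0,1)$ and zero elsewhere, with integral $1$. Consider the equation
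$$dX_s=\kappa(s)\alpha_s(0,1)\,ds+\kappa(s-1)h(X_s)\,dW_s+\kappa(s-2)\Psi(X_s)\circ dW^1_s,$$
where the last term is a Stratonovich differential. Its It\^o form has coefficients of the required type.

Start from $(z,y)\in[0,1]^2$. At time $1$ the state is $(z,a)$, and any nonrandom $a\in[0,1]$ can be obtained by a constant control. The later motion does not depend on the control. Conditionally on the past at time $1$ there are three cases.
\begin{itemize}
\item $(z,a)\notin K$. A short vertical move to a level outside $P$, followed by a horizontal move, joins this point to $\{x_1>2\}$ within $\{h>0\}$. By the support theorem \cite{StrVar72}, the process leaves $G$ before time $2$ with positive probability.
\item $(z,a)\in K$, $a\notin D$. The process is constant on $[1,2]$. For $s\ge2$ we have $X_s=e^{M_s\Psi}(z,a)$, where $M_s=\int_2^s\kappa(t-2)\,dW^1_t$. So it stays in $G$.
\item $(z,a)\in K$, $a=l_n$. The same formula holds, and $\tau<3$ exactly when $M$ reaches $t_n$ before time $3$. The probability of this is positive and tends to zero as $n\to\infty$.
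\end{itemize}
By \eqref{eq:proj}, the second case is available if and only if $z\in S$. This gives (b) and (c). Taking $a=l_n\in D_0$ with $n\to\infty$, we obtain (a). $\square$

\section{Proof of Theorem \ref{th:2}}
We construct one expression $R$ for each assertion. Its form depends only on $k$. The data $S$, $g$, $g_0$ and the point $z$ enter only through the values of its parameters. Lemma \ref{lem:2} then gives a single equation \eqref{eq:bil}. Fixing all parameters except $z$, we get a polynomial map $\iota$ such that $X^{\iota(z),\alpha}_s\in G$ if and only if $R_s>0$.

We give separate names to the components of $\alpha$. A control with values in $[0,1]$ means $(1+\alpha^i)/2$ for some $i$, and a complex control means a pair of components. A \emph{condition} is an equation
$$\Xi_s:=Y^0_s+\sum_iY^i_s\alpha^i_s=0,$$
where the $Y^i$ are expressions. The \emph{penalty} of a finite list of conditions $\Xi^j=0$ is the expression
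$$Y_t=\sum_j\int_0^t\Bigl(\int_0^s\Xi^j_r\,dr\Bigr)^2ds.$$
It is nonnegative and nondecreasing, and $Y_t=0$ if and only if all the conditions hold a.e. on $[0,t]$.

\emph{Step 1.} Let $D$ be the set of ratios of two odd positive integers which lie in $[0,1]$. It is dense in $P=[0,1]$ and contains $1$.

Let $K\subset[0,1]^{k+2}$ be a compact set, to be specified later, with points $(z,h,a)$. Take $Q,q,\phi$ from Lemma \ref{lem:3}, applied in dimension $k+2$. Let $J$ be the $2\times2$ matrix such that $e^{\theta J}$ is the rotation by the angle $\theta$, and let $\kappa>0$ be a parameter. Put
\begin{gather*}
\widehat Q(a)=Q\oplus0\oplus J\oplus aJ,\qquad\widehat q=\kappa\,(q,1,1,0,1,0),\\
\widehat\phi=(\phi,0,0,0,0,0),\qquad e=(0,2,1,0,1,0)\in\mathbb R^n\times\mathbb R^5.
\end{gather*}
Introduce controls $h_s,a_s,\mu_s\in[0,1]$, $u_s\in[-1,1]^{n+5}$ and the expressions
$$\bar h_s=\int_0^sh_r\,dr,\quad\bar a_s=\int_0^sa_r\,dr,\quad
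\eta_s=\widehat q+\int_0^su_r\,dr,\quad\rho_s=\langle\eta_s,e\rangle.$$
Impose the conditions
\begin{equation}\label{eq:core}
\begin{gathered}
sh_s=\bar h_s,\qquad sa_s=\bar a_s,\qquad(1-s)^2u_s=\bigl(\widehat Q(a_s)-7(1-s)\bigr)\eta_s,\\
\bigl\langle\eta_s,\ s^2\widehat\phi(z,\bar h_s/s,\bar a_s/s)\bigr\rangle+\mu_s=0.
\end{gathered}
\end{equation}
They are affine in the controls. The last one is polynomial in $s$ because $\phi$ has degree at most two.

Suppose that, on some sample path, \eqref{eq:core} holds a.e. on $[0,t]$ with $t\ge1$. Then $\bar h_s/s$ and $\bar a_s/s$ have zero derivative, so $h_s$ and $a_s$ are a.e. equal to constants $h,a\in[0,1]$. The third condition is a linear differential equation for $\eta$, which gives
\begin{equation}\label{eq:eta}
\eta_s=(1-s)^7e^{\theta(s)\widehat Q(a)}\widehat q,\qquad\theta(s)=\frac s{1-s},\qquad s<1.
\end{equation}
The last condition and Lemma \ref{lem:3} now imply that $(z,h,a)\in K$. Moreover,
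$$\rho_s=\rho^a(s):=\kappa(1-s)^7\bigl(2+\cos\theta(s)+\cos a\theta(s)\bigr),\qquad s<1.$$
The function $\rho^a$ is nonnegative, $\rho^a(0)=4\kappa$, and its zeros in $(0,1)$ are isolated. \emph{It has such a zero if and only if $a\in D$.}

Conversely, let $(z,h,a)\in K$. Put $h_s=h$, $a_s=a$, define $\eta$ by \eqref{eq:eta} for $s<1$ and by zero for $s\ge1$. Since $1+\theta(s)=(1-s)^{-1}$, we have $|\eta_s|\le C\kappa(1-s)^2$ and $|\dot\eta_s|\le C\kappa$, with $C$ independent of $\kappa$ and $a$. Put $u=\dot\eta$ and define $\mu\ge0$ by the last condition in \eqref{eq:core}. Fix $\kappa\le1/4$ so small that $|u|$, $\mu$ and $|\dot\rho|$ do not exceed $1$ for any point of $K$. We get a nonrandom control satisfying \eqref{eq:core} on $[0,2]$, with $\rho=0$ on $[1,2]$. We call it the \emph{basic control} for $(z,h,a)$.

\emph{Step 2.} We prove (i). Apply Lemma \ref{lem:1} to $S\times\{0\}$, and let $K$ be the union of the resulting set and $[0,1]^k\times\{(0,1)\}$. Introduce controls $\gamma_s\in[-1,1]$, $\mu'_s,\mu''_s\in[0,1]$, the expression $y_s=4\kappa+\int_0^s\gamma_r\,dr$ and the conditions
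\begin{equation}\label{eq:hold}
(1-s)\gamma_s+\mu'_s=0,\qquad(1-s)(y_s-\rho_s)+\mu''_s=0.
\end{equation}
On $[0,1]$ they imply that $y$ is nonincreasing and $y\le\rho$. Let $Y$ be the penalty of \eqref{eq:core}, \eqref{eq:hold}, and put
$$R_s=y_s+\bigl(1-(1-s)W^1_s\bigr)^2-(W^1_s)^4\,Y_s.$$
Note that $R_0>0$.

For $(z,h,a)\in K$ complete the basic control by choosing $\gamma=\dot y$, where
\begin{equation}\label{eq:y}
y_s=\min_{r\le s}\rho_r\quad(s\le1),\qquad y_s=s-1\quad(s\ge1).
\end{equation}
This function is $1$-Lipschitz, and \eqref{eq:hold} defines $\mu',\mu''$ with values in $[0,1]$. So $Y\equiv0$. If $z\in S$, we can take $a\notin D$. Then $R_s\ge y_s>0$ for $s\ne1$, while $R_1=1$. This proves (b).

For an arbitrary $z$ take the same control with $(h,a)=(0,1)$. Replace $y$ in \eqref{eq:y} by $y\vee\varepsilon$, where $0<\varepsilon<4\kappa$. Change $\gamma$ and $\mu'$ accordingly, and keep $\mu''$. Only the second condition in \eqref{eq:hold} fails, and by at most $\varepsilon$. Hence $Y_2\le3\varepsilon^2$ and
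$$R_s\ge\varepsilon-3\varepsilon^2\sup_{t\le2}(W^1_t)^4.$$
The right-hand side is positive with probability tending to one as $\varepsilon\to0$. This proves (a).

To prove (c), suppose that $z\notin S$ and that $\tau=2$ a.s. for some weak control. Let $(\mathscr H_s)$ be its filtration. Almost surely
$$0<R_{3/2}\le3+(1+W^1_{3/2}/2)^2-(W^1_{3/2})^4\,Y_1.$$
Given $\mathscr H_1$, the variable $W^1_{3/2}$ is Gaussian and nondegenerate. It follows that $Y_1=0$ a.s. By Step 1 we obtain random $h,a$ with $(z,h,a)\in K$, and $a\in D$ because $z\notin S$.

Choose $a_0\in D$ with $\mathsf P(a=a_0)>0$, and a zero $s_0\in(0,1)$ of $\rho^{a_0}$. Up to a null set, $\{a=a_0\}$ is the event $\{\bar a_{s_0}=a_0s_0\}\in\mathscr H_{s_0}$. On it $y\le0$ on $[s_0,1]$, and therefore
$$R_s\le\bigl(1-(1-s)W^1_s\bigr)^2,\qquad s\in[s_0,1].$$
Given $\mathscr H_{s_0}$, with positive probability $(1-s)W^1_s$ exceeds $1$ at the midpoint of $[s_0,1]$. Since it vanishes at $s=1$, it then equals $1$ somewhere in between. Thus $\mathsf P(\tau<1)>0$, a contradiction.

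\emph{Step 3.} We pass to (ii). Consider the subsets
$$E=\{(z,h):g(z)\le h\}\subset E_0=\{(z,h):g_0(z)\le h\}$$
of $[0,1]^{k+1}$. The set $E_0$ is compact. The set $E$ is analytic, being the intersection over rational $r$ of the sets $\{r\le h\}\cup\{g(z)<r\}$. Apply Lemma \ref{lem:1} to $E$, and let $K$ be the union of the resulting set and $E_0\times\{1\}$. Then the projection of $K$ along $a$ is $E_0$, and the projection of $K\cap\{a\notin D\}$ is $E$.

Introduce a real control $\gamma$, complex controls $\xi,\zeta$ and the expressions
$$c_s=\int_0^s\gamma_r\,dr,\qquad Z_s=4\kappa+\int_0^s(\xi_r+iW^1_r\zeta_r)\,dr.$$
Impose the conditions
\begin{equation}\label{eq:tsi}
Z_s=\rho_s\zeta_s,\qquad\rho_s\xi_s=\langle u_s,e\rangle Z_s,\qquad|Z_s|^2=\rho_s^2,
\end{equation}
which are again affine in the controls. Let $Y$ be the penalty of \eqref{eq:core}, \eqref{eq:tsi}, and put
$$R_s=Y_s+(s-1-c_s^2)^2+(sc_s^2-\bar h_s)^2.$$
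Then $R\ge0$ and $R_0=1$.

If $\tau<2$, then $R_\tau=0$. Hence $\tau\ge1$, all the conditions hold a.e. on $[0,\tau]$, and by Step 1
$$\tau=1+h,\qquad(z,h,a)\in K.$$
It follows that $\tau\ge1+g_0(z)$ a.s. for every weak control.

Now let $\alpha\in\mathscr A$ and fix $a_0\in D$. Choose $0<s_0<s_1<1$ such that $\rho^{a_0}$ vanishes at $s_0$ and is positive on $(s_0,s_1]$. Since $\rho^{a_0}$ is smooth and nonnegative, it satisfies the bound of Lemma \ref{lem:4}. The process $\zeta'_s=Z_s/\rho^{a_0}(s)$ is continuous and adapted on $(s_0,s_1]$. On the event $\{\tau<2,\ a=a_0\}$ conditions \eqref{eq:tsi} give $\dot Z=(\dot\rho+iW^1)Z/\rho$ a.e. on this interval, so that
$$|\zeta'_s|=1,\qquad\frac{d\zeta'_s}{ds}=\frac{iW^1_s}{\rho^{a_0}(s)}\,\zeta'_s.$$
By Lemma \ref{lem:4} this event is null. As $D$ is countable, $(z,h)\in E$ a.s. on $\{\tau<2\}$. Thus $\tau\ge1+g(z)$ a.s. for every $\alpha\in\mathscr A$.

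\emph{Step 4.} It remains to attain these two bounds. Put $h=g(z)$ and take $a\notin D$ with $(z,h,a)\in K$. Complete the basic control by
\begin{equation}\label{eq:zeta}
\gamma_s=\frac{\sqrt h}{1+h},\qquad
\zeta_s=I_{\{s<1\}}\exp\Bigl(i\int_0^s\frac{W^1_r}{\rho_r}\,dr\Bigr),\qquad
\xi_s=\dot\rho_s\zeta_s.
\end{equation}
This control belongs to $\mathscr A$, because $\rho>0$ on $[0,1)$. The process $\rho\zeta$ is continuous, starts at $4\kappa$ and has derivative $\xi+iW^1\zeta$ for $s\ne1$. So $Z=\rho\zeta$ and \eqref{eq:tsi} holds. Hence $R_{1+h}=0$, and $w(\iota(z))=1+g(z)$.

Now put $h=g_0(z)$, $a=1$, and take the corresponding basic control. Let $s_1<s_2<\cdots$ be the zeros of $\rho$ in $(0,1)$; they tend to $1$. Let $t_j$ be the midpoint of $(s_j,s_{j+1})$. On an extension of the probability space take variables $\chi_1,\chi_2,\dots$, uniform on the unit circle, independent of each other and of $W$. Define $\zeta$ on $[0,s_1)$ as in \eqref{eq:zeta}, put
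$$\zeta_s=\chi_j\exp\Bigl(i\int_{t_j}^s\frac{W^1_r}{\rho_r}\,dr\Bigr),\qquad s\in(s_j,s_{j+1}),$$
and put $\zeta_s=0$ at all other times. Define $\gamma$ and $\xi$ as in \eqref{eq:zeta}. The process $\rho\zeta$ is continuous, and outside a countable closed set of times it has the pathwise bounded derivative $\xi+iW^1\zeta$. So again $Z=\rho\zeta$ and $R_{1+h}=0$.

We must check that $W$ is a Brownian motion of the filtration generated by $(W,\zeta)$. For $s\in(s_j,s_{j+1})$ the $\sigma$-algebra at time $s$ is generated by $(W_r)_{r\le s}$ and $(\chi_1,\dots,\chi_{j-1},\zeta_s)$. Given the whole path of $W$, the components of the last vector are independent and uniform, so this vector is independent of $W$. For all other $s$ the $\sigma$-algebra is contained in the one generated by $(W_r)_{r\le s}$ and the $\chi_j$. In both cases it is independent of the increments of $W$ after $s$. Thus we have constructed a weak control, and $\widetilde w(\iota(z))=1+g_0(z)$. $\square$

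\end{document}
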